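# Neighborhoods for the Quadratic Assignment Problem: enumeration is almost optimal among linear programs with data-independent constraints

Claude

*Autonomous unpublished manuscript*

**Abstract.** Deĭneko and Woeginger conjectured that, unless P = NP, a neighborhood over which the Quadratic Assignment Problem (QAP) can be solved in polynomial time has polynomial cardinality. We prove the counterpart of this conjecture for linear programs whose constraints do not depend on the input matrices. The result needs no complexity assumption, and its exponent is optimal.

For every $\varepsilon>0$ there is a constant $C$ such that, for *every* set $N$ of at least two permutations of $n$ elements, such a linear program for the QAP over $N$ needs at least $|N|^{1-\varepsilon}/n^C$ inequalities. Enumeration needs $|N|$. The bound already holds for Koopmans-Beckmann instances with two symmetric matrices of rank at most one. In particular, the QAP polytope has extension complexity $(n!)^{1-o(1)}$. The same kind of bound holds for quadratic optimization over an arbitrary set of 0-1 vectors.

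**Key words.** neighborhood – local search – Quadratic Assignment Problem – linear programming – extended formulation – lower bound

## 1. Introduction

An instance of the *Quadratic Assignment Problem* in Koopmans-Beckmann form consists of two real $n\times n$ matrices $A$ and $B$. A permutation $\pi\in S_n$ has cost

$$\mathrm{QAP}(A,B,\pi)=\sum_{i=1}^n\sum_{j=1}^n a_{\pi(i)\pi(j)}\,b_{ij}. \tag{1}$$

A *neighborhood* is a sequence of sets $\mathcal N_n\subseteq S_n$. To *search* it means to minimize the cost over $\mathcal N_n$. Up to a renumbering of the input, this is one step of local search.

**Large neighborhoods.** Deĭneko and Woeginger [6] describe many neighborhoods of exponential size that are easy to search for the Travelling Salesman Problem (TSP). One of them is ASSIGN, which fixes the odd positions and permutes the even ones. It has $\lfloor n/2\rfloor!$ members, and its best tour is found by a linear program with $\lfloor n/2\rfloor^2$ inequalities.

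For the QAP, they prove NP-hardness for one neighborhood after another. Their Conjecture 1 says that, unless P = NP, no neighborhood of superpolynomial size can be searched in polynomial time. The conjecture covers sets without any visible structure, and it covers sizes as small as $n^{\log\log n}$.

**The result.** Let $\mathrm{lp}(N)$ be the least number of inequalities in a linear program that solves the QAP over $N\subseteq S_n$. The constraints may depend arbitrarily on $N$, and the objective may depend arbitrarily on $N$, $A$ and $B$. We prove that for every $\varepsilon>0$ and every $N$ with $|N|\ge2$,

$$\frac{|N|^{1-\varepsilon}}{n^{C(\varepsilon)}}\ \le\ \mathrm{lp}(N)\ \le\ |N|. \tag{2}$$

Thus a neighborhood has linear programs of polynomial size exactly when it has polynomial cardinality. For larger neighborhoods, the cardinality alone determines the leading exponent of the program size. Assignments, trees and partial orders help greatly for the TSP, but for the QAP no choice of structure changes this exponent.

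Two limitations should be kept in mind. First, (2) is a statement about linear programs with data-independent constraints. We do not settle the conjecture for arbitrary algorithms. Second, the constant $C(\varepsilon)$ is large, so the result is asymptotic.

**Organization of the paper.** Section 2 reviews earlier work, and Sect. 3 defines the model. Section 4 treats sets of integer points, and Sect. 5 transfers the result to permutations. The proofs for these two sections are in Appendices A and B. Section 6 lists the remaining questions.

## 2. Some known results on neighborhoods and linear programs

The hardness proofs in [6] each concern a particular neighborhood. Woods and Punnen [15] study particular neighborhoods for the quadratic TSP. For arbitrary neighborhoods of the asymmetric TSP, Gutin and Yeo [8] exclude polynomial time search at size $\beta(n-k)!$, for fixed $\beta>0$ and $k$, unless NP $\subseteq$ P/poly.

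Lower bounds for linear programs with auxiliary variables go back to Yannakakis [16], whose covering argument we use. Fiorini, Massar, Pokutta, Tiwary and de Wolf [7] apply this argument to squares of affine functions. They obtain an exponential bound for quadratic optimization over the whole cube $\{0,1\}^n$, and Kaibel and Weltge [11] sharpen it to $1.5^n$. Aurora and Tiwary [1] prove bounds $2^{\Omega(n)}$ for the QAP polytope and several of its relaxations. Recent work, such as that of Kothari and Lin [12], gives exponential bounds for semidefinite relaxations of constraint satisfaction problems. All these bounds concern specific feasible sets.

The usual route to an *arbitrary* set $X\subseteq\{0,1\}^n$ is the Sauer-Shelah lemma; see Papadimitriou, Schapira and Singer [14] for this idea in another setting. The lemma projects $X$ onto a cube of dimension $\Omega(\log|X|/\log n)$. Combined with [11], it gives a bound $|X|^{\Omega(1/\log n)}$. This is only polynomial for $|X|=n^{O(\log n)}$, so it cannot reach the threshold in the conjecture. Our proof works directly with the given set and does not look for a cube in it.

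## 3. Basic definitions

We use the model of Chan, Lee, Raghavendra and Steurer [5] and of Braun, Pokutta and Zink [4]. A *linear model* of a finite set $X$ consists of a polyhedron $P$ and a point $z^x\in P$ for every $x\in X$. Its *size* is the number of inequalities describing $P$. Variables and equations are not counted.

A *linearization* of a cost function $c:X\to\mathbb R$ is an affine function $g$ with $g(z^x)=c(x)$ for all $x\in X$.

- The model *solves* $c$ if some linearization satisfies $\min_P g=\min_X c$.
- The model *certifies* a non-negative function $c$ if some linearization is non-negative on $P$.

Certifying a non-negative function is a weaker requirement than solving it. It is also weaker than approximating its minimum within any finite factor.

For $N\subseteq S_n$, the number $\mathrm{lp}(N)$ is the least size of a model that solves all functions (1). A simplex with one vertex per permutation shows that $\mathrm{lp}(N)\le|N|$. This is the linear programming form of enumeration.

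The *extension complexity* of a polytope is the least number of inequalities describing a polyhedron that maps affinely onto it. The *QAP polytope* is the convex hull of the matrices $xx^{\mathsf T}$, where $x$ runs through the $n\times n$ permutation matrices written as vectors. Its extension complexity lies between $\mathrm{lp}(S_n)$ and $n!$.

Logarithms are to base two, and $\langle\cdot,\cdot\rangle$ is the standard inner product.

## 4. Lower bounds: sets of integer points

In this section and in Appendix A, we fix integers $n\ge2$ and $q\ge1$ and put

$$h=\operatorname{lcm}(1,\dots,q),\qquad R=2nh.$$

Let $Y\subseteq\{0,\dots,q\}^n$, let $\beta$ be an integer vector, and let $H$ be a positive integer. We call $x\in Y$ a *$(\beta,H)$-terminal point* of $Y$ if no $y\in Y$ satisfies $\langle\beta,y\rangle=\langle\beta,x\rangle+H$.

Terminal points arise as follows. Suppose that a model certifies the function $y\mapsto(\langle\beta,y-x\rangle-H)^2$. This function is positive at $x$. Hence some inequality of the model is slack at $x$ and tight at all zeros of the function. So $x$ is terminal among the points at which this inequality is slack. The next theorem shows that, for a suitable random $\beta$, one inequality can serve only a few points in this way.

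**Theorem 1.** *For every integer $k\ge1$ there is a positive integer $C_k$, depending only on $k$, with the following property. For every real $L$ with $R^2\le L\le R^n$, there is a random vector $\beta\in\{1,\dots,R^{C_k}\}^n$ such that every set $Y\subseteq\{0,\dots,q\}^n$ with $|Y|\le L^k$ has, in expectation, at most $L^6R^{C_k}$ points that are $(\beta,h^k)$-terminal.*

The important feature is that the exponent 6 does not depend on $k$.

The proof studies the histogram of the values $\langle\beta,y\rangle$. A second moment estimate shows that the histogram of a large set is locally close to a polynomial. Therefore it has few zeros in its well-populated regions. A zero for $Y$, however, is a common zero for all subsets of $Y$. When $Y$ is split according to a coordinate, the histograms of the parts are shifted randomly against each other, and their few zeros are unlikely to coincide. The sparsely populated regions are handled by induction on $k$.

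**Theorem 2.** *For every $\varepsilon>0$ there is a constant $C>0$, independent of $n$ and $q$, with the following property. Let $X\subseteq\{0,\dots,q\}^n$ with $|X|\ge2$. Suppose that a linear model of $X$ certifies $x\mapsto(\langle\beta,x\rangle-b)^2$ for all vectors $\beta$ of positive integers and all integers $b$. Then its size is at least $|X|^{1-\varepsilon}/R^C$.*

For $q=1$ we have $R=2n\le n^2$. Moreover, every quadratic function of a 0-1 vector $x$ is affine in $xx^{\mathsf T}$. This gives the following corollary.

**Corollary 1.** *For every $\varepsilon>0$ there is a constant $C$ such that, for all $n\ge2$ and all $X\subseteq\{0,1\}^n$ with $|X|\ge2$, the polytope $\operatorname{conv}\{xx^{\mathsf T}:x\in X\}$ has extension complexity at least $|X|^{1-\varepsilon}/n^C$.*

Here $X$ may be any family of tours, matchings or spanning trees, with costs on arbitrary pairs of edges.

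## 5. Lower bounds: the QAP

Corollary 1 applies to permutation matrices, but it uses general quadratic objectives. The functions (1) form a much smaller class, with only $2n^2$ parameters. We will use only *product instances*, in which $a_{ij}=\alpha_i\alpha_j$ and $b_{ij}=\beta_i\beta_j$ for integer vectors $\alpha$ and $\beta$. For these,

$$\mathrm{QAP}(A,B,\pi)=\Big(\sum_{i=1}^n\alpha_{\pi(i)}\beta_i\Big)^2. \tag{3}$$

Such instances appear in the hardness proof for pyramidal permutations in [6, Theorem 10(i)].

One could regard a permutation as a point of $\{1,\dots,n\}^n$ and apply Theorem 2. Then $h$ is exponential in $n$, which makes the bound useless for most neighborhoods. Instead, we color the elements with few colors and replace every permutation by its sequence of colors.

**Theorem 3.** *For all $\varepsilon,\gamma>0$ there is a constant $K_0$ with the following property. Let $N\subseteq S_n$ with $K=\log|N|\ge K_0$, and let $q=\lfloor\gamma K\rfloor$. Then there is a map $\chi:\{1,\dots,n\}\to\{1,\dots,q\}$ such that the vectors $\chi\circ\pi$ with $\pi\in N$ take at least $|N|^{1-\varepsilon}$ distinct values.*

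With so few colors, $h$ is only a small power of $|N|$. This leads to the main result.

**Theorem 4.** *For every $\varepsilon>0$ there is a constant $C$ with the following property. For every $n$ and every $N\subseteq S_n$ with $|N|\ge2$, every linear model of $N$ that certifies all product instances has size at least $|N|^{1-\varepsilon}/n^C$. In particular, (2) holds.*

Adding a constant to all entries of $A$, or to all entries of $B$, changes (1) by an amount independent of $\pi$. Hence the bound also holds for models that solve only the instances with symmetric, non-negative integer matrices.

**Corollary 2.** *Let $(\mathcal N_n)$ be any neighborhood.*

*(i) The numbers $\mathrm{lp}(\mathcal N_n)$ are polynomially bounded if and only if the numbers $|\mathcal N_n|$ are.*

*(ii) If $\log|\mathcal N_n|/\log n\to\infty$, then $\mathrm{lp}(\mathcal N_n)=|\mathcal N_n|^{1-o(1)}$.*

Part (i) follows by taking $\varepsilon=1/2$ in (2), and part (ii) by taking $\varepsilon$ arbitrarily small. For three neighborhoods of [6], and for the full problem, we obtain these values.

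| Neighborhood | Cardinality | $\mathrm{lp}$ |
|---|---|---|
| TWIN ($n$ even) | $2^{n/2}$ | $2^{(1/2-o(1))n}$ |
| PYRAMID | $2^{n-1}$ | $2^{(1-o(1))n}$ |
| ASSIGN | $\lfloor n/2\rfloor!$ | $n^{(1/2-o(1))n}$ |
| $S_n$ | $n!$ | $(n!)^{1-o(1)}$ |

**Corollary 3.** *The QAP polytope has extension complexity $(n!)^{1-o(1)}$.*

## 6. Discussion

For linear programs with data-independent constraints, we have determined the cost of searching every QAP neighborhood, up to an arbitrarily small loss in the exponent and a polynomial factor.

**Open Problem 1.** *Is there an absolute constant $C$ with $\mathrm{lp}(N)\ge|N|/n^C$ whenever $|N|\ge2$?*

**Open Problem 2.** *Does Corollary 2(i) hold for semidefinite programs?*

The second question needs other instances, since one semidefinite constraint of order $n^2$ certifies all the squares (3).

The conjecture for arbitrary algorithms seems to be of a different nature. If we allow only the swaps $(1,2),\dots,(2m-1,2m)$, then the QAP becomes a quadratic minimization in $m$ binary variables. Suppose that this problem could be solved in time $2^{m/\log\log m}$, times a polynomial in the input length. Then $m=\lceil\log n\cdot\log\log\log n\rceil$ would give a superpolynomial neighborhood that can be searched in polynomial time. Such an algorithm is not known to contradict P $\ne$ NP, and subexponential algorithms have recently been reported for other weighted problems, including the TSP [10]. The bounds of this paper do not depend on such developments.

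## A. Appendix: Proofs of the theorems on integer points

We will often use $R\ge4$, $q+1\le R$ and $2nq\le R$. The first lemma is a standard consequence of the refinement identity for divided differences; see de Boor [3].

**Lemma 1.** *Let $D\ge1$, and let $g:\mathbb Z\to\mathbb R$ be a function whose $D$th forward differences have absolute value at most $\eta$. If an interval of at most $W$ consecutive integers contains $D$ distinct zeros of $g$, then $|g|\le W^D\eta$ on this interval.*

*Proof.* We claim that $|g[t_0,\dots,t_D]|\le\eta$ for all integers $t_0<\dots<t_D$, where the brackets denote the divided difference. If the nodes are consecutive, this is a $D$th forward difference divided by $D!$. Otherwise, choose an integer $s$ between $t_0$ and $t_D$ that is not a node. Then

$$g[t_0,\dots,t_D]=\frac{s-t_0}{t_D-t_0}\,g[t_0,\dots,t_{D-1},s]+\frac{t_D-s}{t_D-t_0}\,g[s,t_1,\dots,t_D].$$

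This is a convex combination, so the claim follows by induction on $t_D-t_0$.

Now take as nodes the zeros $u_1,\dots,u_D$ and any other point $t$ of the interval. The divided difference equals $g(t)/\prod_j(t-u_j)$, and the lemma follows. □

The next lemma is the core of the argument. It says that, with high probability, no well-populated region of the histogram contains a zero.

**Lemma 2.** *Let $k\ge2$ and $w\ge1$ be integers, let $R^2\le L\le R^n$, and put $W=wR^{4k+4}$. There is a random vector $\beta\in\{1,\dots,2RW^k\}^n$ with the following property.*

*Let $Y\subseteq\{0,\dots,q\}^n$ with $|Y|\le L^k$, and let $u:Y\to\{0,\dots,hw\}$ be arbitrary. Call $\ell(y)=\langle\beta,y\rangle+u(y)$ the level of $y$. Then the probability that some integer $b$ satisfies both of the following conditions is at most $W^7L^{6-k}$:*

*(a) no point of $Y$ has level $b$;*

*(b) more than $L^{k-1}$ points of $Y$ have their level in $\{b+sh: s\in\mathbb Z,\ |s|\le w\}$.*

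*Proof.* Let $D$ be the least positive integer with $W^{2D}\ge L$, and let $G=2hW^k$. Then

$$D\le n,\qquad 4^D+1\le W^{2D}\le W^2L. \tag{4}$$

Let $\beta_1,\dots,\beta_n$ be independent, each a sum of $2D$ independent uniform elements of $\{1,\dots,G\}$. Then $1\le\beta_i\le2nG=2RW^k$. Also, $\beta_i$ takes any given value with probability at most $1/G$.

For $Z\subseteq Y$ and $b\in\mathbb Z$, define

$$f_Z(b)=|\{y\in Z:\ell(y)=b\}|,\qquad m_Z(b)=\sum_{s=-w}^{w}f_Z(b+sh).$$

Write $\Delta f(b)=f(b+h)-f(b)$, and put $T=L^{k-2}\ge1$ and $\eta=T/W^{D+1}$. We need three notions.

- An integer $b$ is a *hole* of $Z$ if $f_Z(b)=0$ and $m_Z(b)\ge T$.
- The set $Z$ is *smooth* if $|\Delta^Df_Z(b)|\le\eta$ for all $b$.
- A *cell* is a non-empty subset of $Y$ obtained by prescribing the coordinates $i,i+1,\dots,n$, for some $1\le i\le n$.

For each fixed $i$, the cells partition $Y$.

*Step 1: With high probability, all cells are smooth.* Write $e(\theta)=\exp(2\pi\sqrt{-1}\,\theta)$. By Parseval's identity,

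$$\sum_b\big(\Delta^Df_Z(b)\big)^2=\sum_{y,y'\in Z}\int_0^1|1-e(h\theta)|^{2D}\,e\big(\theta(\ell(y)-\ell(y'))\big)\,d\theta. \tag{5}$$

A term with $y=y'$ is at most $4^D$. For $y\ne y'$, choose $i$ with $d=|y_i-y_i'|\ge1$. By independence,

$$\big|\mathbb E\,e\big(\theta(\ell(y)-\ell(y'))\big)\big|\le\Big|\frac1G\sum_{t=1}^Ge(td\theta)\Big|^{2D}.$$

Since $d$ divides $h$, we have $|1-e(h\theta)|\le(h/d)\,|1-e(d\theta)|$. Summing the geometric series gives

$$|1-e(h\theta)|\cdot\Big|\sum_{t=1}^Ge(td\theta)\Big|\le2h.$$

So the expectation of a term with $y\ne y'$ has absolute value at most $(2h/G)^{2D}=W^{-2kD}\le L^{-k}$. As $|Z|\le L^k$, the expectation of (5) is at most $(4^D+1)|Z|$.

By Markov's inequality, $Z$ fails to be smooth with probability at most $(4^D+1)|Z|/\eta^2$. The cardinalities of the cells add up to at most $nL^k$. By (4), the probability that some cell is not smooth is at most

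$$\frac{nL^k\,(4^D+1)\,W^{2D+2}}{L^{2k-4}}\le nW^6L^{6-k}. \tag{6}$$

*Step 2: A smooth set has at most $R^3G/W$ holes.* The number $W$ is even. Consider an arithmetic progression with difference $h$ and $W/2$ terms, and suppose that it contains $D$ holes of a smooth set $Z$. Extend it by $w$ terms on either side; it still has at most $W$ terms. Lemma 1, applied along the residue class of the progression, gives $f_Z\le W^D\eta=T/W$ on the extended progression. At each of the $D$ holes we then have $m_Z\le(2w+1)T/W<T$, a contradiction. So the progression contains fewer than $D$ holes.

All levels lie in $[0,\,2n^2qG+hw]$, and every hole is within distance $hw$ of a level. Hence all holes lie in an interval of $R^2G$ consecutive integers. Since $hW/2$ divides $G$, this interval splits into $2R^2G/W$ progressions of the above kind. The number of holes is therefore at most $2DR^2G/W\le R^3G/W$.

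*Step 3: Holes of different cells rarely coincide.* Here we expose one coefficient at a time, in the spirit of the isolation lemma [13]. Fix $x\in Y$ and an integer $s$ with $|s|\le w$. For $1\le i\le n$ and $c\in\{0,\dots,q\}\setminus\{x_i\}$, let

$$Z_{i,c}=\{y\in Y:\ y_i=c,\ \ y_j=x_j\text{ for all }j>i\}.$$

Let $E_i(x,s)$ be the event that some $Z_{i,c}$ is smooth and has $\ell(x)+sh$ as a hole.

Put $\ell_i(y)=u(y)+\sum_{j<i}\beta_jy_j$. On $Z_{i,c}$, the function $\ell$ equals $\ell_i$ plus the constant $c\beta_i+\sum_{j>i}\beta_jx_j$. Hence the smoothness of $Z_{i,c}$ and the number of its holes depend only on $\beta_1,\dots,\beta_{i-1}$. Moreover, $\ell(x)+sh$ is a hole of $Z_{i,c}$ if and only if

$$\ell_i(x)+sh+(x_i-c)\beta_i$$

is a hole of $Z_{i,c}$ with respect to the levels $\ell_i$. So $E_i(x,s)$ is determined by $\beta_1,\dots,\beta_i$.

Given $\beta_1,\dots,\beta_{i-1}$, each hole is met by at most one value of $\beta_i$. By Step 2, the conditional probability of $E_i(x,s)$ is at most $qR^3/W$.

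Let $t$ be the least integer with $R^t\ge\sqrt L$. By successive conditioning, the probability that at least $t$ of the events $E_1(x,s),\dots,E_n(x,s)$ occur is at most

$$\binom nt\Big(\frac{qR^3}{W}\Big)^t\le\Big(\frac{R^4}{W}\Big)^t\le R^{-4kt}\le L^{-2k}.$$

The probability that this happens for some pair $(x,s)$ is thus at most

$$(2w+1)L^k\cdot L^{-2k}\le WL^{-k}. \tag{7}$$

*Step 4: Conditions (a) and (b) force many coincidences.* Suppose that all cells are smooth and that $b$ satisfies (a) and (b). Then $m_Y(b)>LT$, and $f_Z(b)=0$ for every $Z\subseteq Y$.

Start with $Z=Y$. For $i=n,n-1,\dots,1$, split $Z$ according to coordinate $i$, and replace $Z$ by a part with the largest value of $m(b)$. This value stays positive. So we end with a single point $x$, where $m_{\{x\}}(b)=1$ and $b=\ell(x)+sh$ for some $|s|\le w$.

Call step $i$ *branching* if one of the discarded parts has $m(b)\ge T$. Such a part is a smooth cell $Z_{i,c}$ with hole $b$, so $E_i(x,s)$ occurs. A branching step reduces $m_Z(b)$ by a factor of at most $q+1$. Any other step reduces it by at most $qT$. If there are $v$ branching steps, then

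$$1\ \ge\ \frac{LT}{(q+1)^v}-nqT.$$

Since $1+nqT\le RT$, we obtain $R^v\ge(q+1)^v\ge L/R\ge\sqrt L$. Hence $v\ge t$, and the event estimated in (7) occurs.

Adding (6) and (7), the probability in the lemma is at most $nW^6L^{6-k}+WL^{-k}\le W^7L^{6-k}$. □

**Proof of Theorem 1.** We use induction on $k$. For $k=1$, take the all-ones vector and $C_1=1$. There are at most $|Y|\le L$ terminal points.

Let $k\ge2$, and let $\beta''$ be the random vector for $k-1$ and the same $L$. Put

$$w=nqR^{C_{k-1}}+h^{k-1},\qquad W=wR^{4k+4}.$$

Let $\beta'$ be the random vector of Lemma 2, chosen independently of $\beta''$, and set

$$\beta=\beta'+h\beta''.$$

Given $Y$ with $|Y|\le L^k$, partition it into *classes* according to the value of $\langle\beta',y\rangle$. There are at most $2nqRW^k+1\le2R^2W^k$ classes. Call a class *light* if it has at most $L^{k-1}$ points, and *heavy* otherwise. Any two points $x,y$ in the same class satisfy

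$$\langle\beta,y-x\rangle=h\,\langle\beta'',y-x\rangle. \tag{8}$$

For the light classes, condition on $\beta'$, which fixes the partition. By (8), a $(\beta,h^k)$-terminal point of $Y$ is a $(\beta'',h^{k-1})$-terminal point of its class. By induction, the light classes contribute at most $2R^2W^k\cdot L^6R^{C_{k-1}}$ terminal points in expectation.

For the heavy classes, condition on $\beta''$ instead. Apply Lemma 2 to $\beta'$ with $u(y)=h\langle\beta'',y\rangle\in\{0,\dots,hw\}$, so that $\ell(y)=\langle\beta,y\rangle$. Suppose that a heavy class contains a $(\beta,h^k)$-terminal point $x$ of $Y$, and put $b=\ell(x)+h^k$. Then (a) holds. By (8), every $y$ in this class has level $b+sh$, where

$$|s|=|\langle\beta'',y-x\rangle-h^{k-1}|\le w.$$

So (b) holds as well. This situation therefore has probability at most $W^7L^{6-k}$. Since $|Y|\le L^k$, the heavy classes contribute at most $W^7L^6$ terminal points in expectation.

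In total, the expected number of terminal points is at most $L^6\,(2R^{C_{k-1}+2}W^k+W^7)$. The entries of $\beta$ are positive and at most $2RW^k+hR^{C_{k-1}}$. Finally, $w\le R^{C_{k-1}+k}$, so $W\le R^{C_{k-1}+5k+4}$. Hence both required bounds hold for an integer $C_k$ that depends only on $k$. □

**Proof of Theorem 2.** Let the model have $r$ inequalities. Let $s_j(x)\ge0$ be the slack of the $j$th inequality at $z^x$, and put $s_0(x)=1$. By the affine form of Farkas' lemma, every certified function $c$ can be written as

$$c(x)=\sum_{j=0}^r\lambda_js_j(x)\quad(x\in X),\qquad\text{with all }\lambda_j\ge0. \tag{9}$$

As $|X|\ge2$, one of the squares in the theorem is not constant on $X$. Hence $r\ge1$. Define $Y_j=\{x\in X:s_j(x)>0\}$ for $0\le j\le r$.

Put $k=\lceil6/\varepsilon\rceil$ and $L=\max\{R^2,|X|^{1/k}\}$. Then $R^2\le L\le R^n$ and $|Y_j|\le L^k$. Let $\beta$ be the random vector of Theorem 1.

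Fix an outcome of $\beta$ and a point $x\in X$. Apply (9) to

$$c(y)=\big(\langle\beta,y\rangle-\langle\beta,x\rangle-h^k\big)^2.$$

Since $c(x)>0$, there is an index $j$ with $\lambda_j>0$ and $x\in Y_j$. Then $c$ is positive on all of $Y_j$, which means that $x$ is a $(\beta,h^k)$-terminal point of $Y_j$.

So, for every outcome, every point of $X$ is terminal in one of the $r+1$ sets $Y_j$. These sets do not depend on $\beta$. Taking expectations gives

$$|X|\le(r+1)\,L^6R^{C_k}\le2r\,|X|^{\varepsilon}R^{C_k+12}.$$

The theorem follows with $C=C_k+13$. □

## B. Appendix: Proofs of the theorems on the QAP

**Proof of Theorem 3.** Put $\delta=\varepsilon/2$. All asymptotic notation refers to $K\to\infty$ with $\varepsilon$ and $\gamma$ fixed, and it is uniform in $n$ and $N$.

Let $d(\pi,\rho)$ be the number of positions in which $\pi$ and $\rho$ differ. Let $t(\pi,\rho)$ be $n$ minus the number of cycles of $\rho\pi^{-1}$, where fixed points count as cycles. Then $t(\pi,\rho)\ge d(\pi,\rho)/2$.

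Choose the values of $\chi$ independently and uniformly from $\{1,\dots,q\}$. We say that $\pi$ and $\rho$ *collide* if $\chi\circ\pi=\chi\circ\rho$. This happens exactly when $\chi$ is constant on every cycle of $\rho\pi^{-1}$. Hence

$$\Pr[\pi\text{ and }\rho\text{ collide}]=q^{-t(\pi,\rho)}. \tag{10}$$

*Step 1: Clustering.* This step does not involve $\chi$. It uses the ball growing technique of Awerbuch [2]. Pick a remaining permutation $\sigma\in N$, and let $U_j$ be the set of remaining permutations at distance at most $2Kj$ from $\sigma$. Since $|U_0|=1$ and $|N|=2^K$, there is an integer $0\le j\le1/\delta$ with $|U_{j+1}|\le2^{\delta K}|U_j|$. Declare $U_j$ a *cluster* with *center* $\sigma$, delete $U_{j+1}$, and repeat until nothing remains.

The clusters have three properties:

- together they contain at least $2^{(1-\delta)K}$ permutations;
- members of different clusters have distance greater than $2K$;
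- every member is within distance $s=\lfloor2K/\delta\rfloor$ of its center.

*Step 2: Recognizing the moved positions.* Fix a member $\pi$ of a cluster with center $\sigma$, and let $S(\pi)=\{i:\pi(i)\ne\sigma(i)\}$. Call $\pi$ *proper* if $\chi(\pi(i))\ne\chi(\sigma(i))$ for all $i\in S(\pi)$.

The pairs $\{\pi(i),\sigma(i)\}$ with $i\in S(\pi)$ form a graph with at most $s$ vertices and maximum degree at most two. Coloring its vertices one by one shows that, for large $K$,

$$\Pr[\pi\text{ is proper}]\ge(1-2/q)^s\ge p,$$

where $p>0$ depends only on $\varepsilon$ and $\gamma$.

If $\pi$ is proper, then $S(\pi)$ is exactly the set of positions where $\chi\circ\pi$ and $\chi\circ\sigma$ differ. So two proper members $\pi,\rho$ of one cluster can collide only if $S(\pi)=S(\rho)$.

*Step 3: Counting collisions.* By (10), the probability that $\pi$ collides with a member of another cluster is at most $2^Kq^{-K}$. This is at most $p/4$ for large $K$.

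Let $J(\pi)$ be the number of members $\rho$ of the cluster of $\pi$, including $\pi$ itself, that satisfy $S(\rho)=S(\pi)$ and collide with $\pi$. Whenever $S(\rho)=S(\pi)$, the permutation $\rho\pi^{-1}$ moves only elements of the fixed set $\pi(S(\pi))$, which has $m\le s$ elements.

The number of permutations of $m$ elements with $m-t$ cycles is the coefficient of $z^t$ in $\prod_{i=1}^{m-1}(1+iz)$. It is therefore at most $\binom st s^t$. The permutations $\rho\in N$ with $t(\pi,\rho)>K/\log q$ contribute at most $2^K\cdot2^{-K}=1$ to the expectation of $J(\pi)$. Thus

$$\mathbb E\,J(\pi)\ \le\ M:=1+\sum_{0\le t\le K/\log q}\binom st\Big(\frac sq\Big)^t.$$

Here $s=\Theta(K)$, $s/q=O(1)$ and $K/\log q=o(K)$. Consequently $M=2^{o(K)}$.

*Step 4: Choosing the coloring.* Call a cluster member $\pi$ *good* if it is proper, collides with no member of another cluster, and satisfies $J(\pi)\le4M/p$. By Markov's inequality and Steps 2 and 3, it is good with probability at least $p/2$.

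Hence some $\chi$ makes at least $(p/2)\,2^{(1-\delta)K}$ permutations good. By Step 2, at most $4M/p$ good permutations share the same vector $\chi\circ\pi$. So the number of distinct vectors is at least

$$\frac{p^2}{8M}\,2^{(1-\delta)K}=2^{(1-\delta-o(1))K}.$$

For large $K$, this is at least $|N|^{1-\varepsilon}$. □

**Proof of Theorem 4.** We may assume $\varepsilon<1$. Let $C'$ be the constant of Theorem 2 for $\varepsilon/3$, and put $\gamma=\varepsilon/(6C')$. Let $K_0\ge\max\{2,1/\gamma\}$ be a constant as in Theorem 3 for $\varepsilon/3$ and $\gamma$.

Consider a model of $N$ of size $r$ that certifies all product instances. Since $|N|\ge2$, we have $n\ge2$. Taking unit vectors for $\alpha$ and $\beta$ in (3) gives the indicator functions of the conditions $\pi(i)=j$. One of these is not constant on $N$, so $r\ge1$ by (9). If $K=\log|N|<K_0$, the claim therefore holds for every $C\ge K_0$.

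Now let $K\ge K_0$. Take $q=\lfloor\gamma K\rfloor$ and $\chi$ from Theorem 3, and put $X=\{\chi\circ\pi:\pi\in N\}$. Then $|X|\ge|N|^{1-\varepsilon/3}\ge2$. For every $x\in X$, choose one $\pi\in N$ with $\chi\circ\pi=x$, and represent $x$ by the point $z^\pi$. This gives a linear model of $X$ of size $r$.

Let $\beta$ be a vector of positive integers, and let $b$ be an integer. Define $\tau=\sum_i\beta_i>0$ and $\alpha_j=\tau\chi(j)-b$. By (3), the corresponding product instance has cost

$$\mathrm{QAP}(A,B,\pi)=\tau^2\big(\langle\beta,\chi\circ\pi\rangle-b\big)^2.$$

Dividing its non-negative linearization by $\tau^2$ shows that the model of $X$ certifies $(\langle\beta,x\rangle-b)^2$. So Theorem 2 applies.

Hanson [9] proved that $\operatorname{lcm}(1,\dots,q)<3^q$ for all $q\ge1$. Hence $h^{C'}\le4^{\gamma KC'}=|N|^{\varepsilon/3}$. We conclude that

$$r\ \ge\ \frac{|X|^{1-\varepsilon/3}}{(2nh)^{C'}}\ \ge\ \frac{|N|^{1-2\varepsilon/3}}{n^{2C'}\,|N|^{\varepsilon/3}}\ =\ \frac{|N|^{1-\varepsilon}}{n^{2C'}}.$$

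The theorem follows with $C=\max\{K_0,2C'\}$. □
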